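# Attracting roots of redescending M-estimating equations for Gaussian regression in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with Gaussian design, fixed scale and $p/n\to\delta\in(0,1)$. The score is bounded, has a Lipschitz derivative and need not be monotone. We determine all the roots of the M-estimating equation that attract iterated weighted least squares or iterated winsorization geometrically, uniformly in $n$, from a fixed neighborhood of a nearby stable starting point. A starting point is stable if replacing one observation moves it by $o_P(1)$. These roots correspond one to one to the solutions of two scalar equations that satisfy three explicit inequalities. Each root is asymptotically normal, and we find the limit of its contraction coefficient. It can be computed from the data when its scalar solution is connected to that of a monotone score. When there is no scalar solution, as for the biweight with $\delta\ge5/9$, the probability that a stable starting point lies near such a root tends to zero.

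## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ follow the model $y_i=x_i^\top\theta+u_i$, where $\theta\in\mathbb R^p$ and the errors are i.i.d. with distribution $F$. Put $e_i(t)=y_i-x_i^\top t$. An M-estimator (Huber (1964, 1973)) is a root of

$$\sum_{i=1}^n\psi(e_i(t))\,x_i=0. \tag{1.1}$$

When $\psi$ redescends there may be many roots. One of them is usually selected by choosing a starting point and iterating

$$\eta(t)=t+R(t)^{-1}\sum_{i=1}^n\psi(e_i(t))\,x_i,\qquad R(t)=\sum_{i=1}^n r(e_i(t))\,x_ix_i^\top. \tag{1.2}$$

We have two choices of $r$ in mind:

(i) iterated weighted least squares, where $r(x)=\psi(x)/x$;

(ii) iterated winsorization, where $r$ is constant.

Klein and Yohai (1979) justified this practice for location. They showed that $\eta$ is eventually a contraction of a fixed neighborhood of $\theta$ if $|\rho|<1$. From any consistent start the limit is then asymptotically normal with variance $V/n$. Here

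$$\rho=1-\frac{E\psi'(u)}{Er(u)},\qquad V=\frac{E\psi^2(u)}{(E\psi'(u))^2}. \tag{1.3}$$

We ask exactly when such a theorem holds if $p/n\to\delta>0$. M-estimators are then inconsistent, and the derivative of (1.1) is not close to its expectation.

For monotone $\psi$ and Gaussian design, the root was described by El Karoui et al. (2013) and Donoho and Montanari (2016). We state their equations for a general $\psi$. Let $Z$ be standard normal and independent of $u\sim F$. For $\sigma,\tau>0$ such that

$$1+\tau\inf\psi'>0, \tag{1.4}$$

define the random variable $e$ by $e+\tau\psi(e)=u+\sigma Z$. The equations are

$$\tau^2E\psi^2(e)=\delta\sigma^2,\qquad E\,\frac{\tau\psi'(e)}{1+\tau\psi'(e)}=\delta. \tag{1.5}$$

For nonconvex losses, Mei, Bai and Montanari (2018) obtained uniqueness of the root in a bounded region when $n\ge Cp\log p$. Vilucchio et al. (2025) proved formulas of the type (1.5) for the global minimum under the replicon condition of spin glass theory, which here reads

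$$E\left(\frac{\tau\psi'(e)}{1+\tau\psi'(e)}\right)^2<\delta. \tag{1.6}$$

Asgari, Montanari and Saeed (2025) and Montanari and Saeed (2026) counted local minima by the Kac–Rice formula. The latter paper gives sufficient conditions for all local minima to have the same asymptotic behavior. Liu, Adhikari and Pandit (2026) study nonconvex M-estimators by message passing. Celentano et al. (2025) give a state evolution for finitely many steps of procedures that go beyond first order methods.

In this paper we obtain a necessary and sufficient condition, for Gaussian design and bounded $\psi$ with Lipschitz derivative. Call $(\sigma,\tau)$ admissible if it satisfies (1.4) to (1.6) and one further inequality, (2.2) below.

Theorem 2.1 associates an exact root with each admissible pair. This root attracts (1.2) from a ball of fixed radius, is asymptotically normal, and has an explicit limiting contraction coefficient.

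Theorem 2.2 is the converse. Consistency of the start is replaced by stability under the replacement of one observation. No stable start, even one that uses $\theta$, lies near a uniformly attracting root other than these. In particular, the possible roots do not depend on $r$ or on the way the start was computed.

Theorem 2.3 reaches the root from the data alone when a path of admissible pairs joins $\psi$ to a monotone score. Theorem 2.4 recovers (1.3) as $\delta\to0$, and shows that a score which is not monotone has no admissible pair when $\delta$ is close to 1.

Several ideas in the proofs are borrowed. The leave-one-out expansion is that of El Karoui et al. (2013). Approximate roots are built by the iteration of Donoho and Montanari (2016), with the convergence argument of Bolthausen (2014). First moment bounds for approximate critical points, and comparison with a model having a planted critical point, appear in Huang and Sellke (2023) and Huang (2024). Celentano (2024) proved local convexity near message passing iterates in another model. Huang and Sellke (2025) showed that stable algorithms miss strict local optima of spin glasses.

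We do not treat estimated scale, the Newton–Raphson procedure, or scores with corners. We also make no claim about roots that no stable start approaches, or about convergence from an arbitrary start.

## 2.

Let $X$ be the matrix with rows $x_i^\top$, let $\Psi$ be a primitive of $\psi$, and put

$$L(t)=\sum_i\Psi(e_i(t)),\qquad A_w(t)=\sum_i w(e_i(t))\,x_ix_i^\top .$$

The roots of (1.1) are the zeros of $\nabla L$. The Hessian of $L$ is $H=A_{\psi'}$, and $R=A_r$. We write "whp" for "with probability tending to one". Our assumptions are the following.

A.1 – The $x_i$ are i.i.d. $N(0,I_p)$ and independent of the errors, and $p/n\to\delta\in(0,1)$.

A.2 – $\psi$ is bounded, $\psi'$ is bounded and Lipschitz, and $P(\psi(u)\ne0)>0$.

A.3 – $r$ is nonnegative, bounded and Lipschitz, and for all $x,b$,
$$\Psi(x+b)\le\Psi(x)+\psi(x)b+r(x)b^2/2.$$

The inequality in A.3 holds for a constant $r\ge\sup\psi'$. It also holds for $r(x)=\psi(x)/x$ when this is a nonincreasing function of $|x|$. The biweight, Welsch and Cauchy scores are therefore covered. No moments or symmetry of $F$ are needed.

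**Starting points.** A *rule* $T_n$ is a measurable function of the sample, of $\theta$, and of an independent randomization. It is *stable* if replacing one observation, chosen uniformly at random, by an independent copy changes it by $o_P(1)$ in Euclidean norm.

Let $\mathcal C_n(T_n,\varepsilon,K)$ be the event that there is a root $\hat\theta$, with $|\hat\theta-T_n|\le\varepsilon$ and $|\hat\theta-\theta|\le K$, such that

$$R(\eta^j(t))\succeq (n/K)I,\qquad |\eta^j(t)-\hat\theta|\le K(1-1/K)^j|t-\hat\theta|$$

for all $j\ge0$ and all $t$ with $|t-T_n|\le2\varepsilon$. This root is unique. The event is the counterpart of those in Lemmas 2.7 and 2.8 of Klein and Yohai (1979).

**Admissible pairs.** Let $(\sigma,\tau)$ satisfy (1.4) and (1.5). Put $g=\psi(e)$ and $\xi=u-e=\tau g-\sigma Z$. A bounded Lipschitz function $w$ is called *definite* at $(\sigma,\tau)$ if there is $s>0$ such that, with $k=w(e)/(1+sw(e))$,

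$$1+s\inf w>0,\qquad sEk=\delta,\qquad s^2Ek^2<\delta, \tag{2.1}$$

$$\Delta_w:=E[k\xi^2]+\frac{s\,(E[k\xi g])^2}{E[(1-sk)g^2]}>0. \tag{2.2}$$

The pair is *admissible* if $\psi'$ is definite with $s=\tau$. Let $\mathcal A$ be the set of admissible pairs. For such a pair put

$$\rho(\sigma,\tau)=1-\sup\{\lambda\ge0:\ \psi'-\lambda r\text{ is definite at }(\sigma,\tau)\}. \tag{2.3}$$

**Theorem 2.1.** *Assume* A.1 *to* A.3 *and let $(\sigma,\tau)\in\mathcal A$. There is a rule $\hat\theta_n=\hat\theta_n(\sigma,\tau)$, not depending on $r$, with the following properties.*

(i) *For some stable rule $T_n$ and some $\varepsilon,K$, whp $\mathcal C_n(T_n,\varepsilon,K)$ occurs and its root is $\hat\theta_n$.*

(ii) *In probability, $|\hat\theta_n-\theta|\to\sigma$ and $\operatorname{tr}H(\hat\theta_n)^{-1}\to\tau$. For nonrandom unit vectors $a_n$, $\sqrt n\,a_n^\top(\hat\theta_n-\theta)$ converges in distribution to $N(0,\sigma^2/\delta)$.*

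(iii) *The spectral radius of the derivative of $\eta$ at $\hat\theta_n$ converges in probability to $\rho(\sigma,\tau)<1$.*

**Theorem 2.2.** *Assume* A.1 *to* A.3. *The points of $\mathcal A$ are isolated. For every stable rule $T_n$ and all $\varepsilon,K$,*

$$P\big(\mathcal C_n(T_n,\varepsilon,K)\text{ occurs and its root is not in }\{\hat\theta_n(\sigma,\tau):(\sigma,\tau)\in\mathcal A\}\big)\to0 .$$

*In particular, $P(\mathcal C_n(T_n,\varepsilon,K))\to0$ if $\mathcal A$ is empty.*

The start constructed for Theorem 2.1 uses $\theta$. The procedure in the next theorem does not.

**Theorem 2.3.** *Assume* A.1. *Let $(\psi_a,r_a)$, $0\le a\le1$, satisfy* A.2 *and* A.3 *with common bounds. Suppose that $\psi_a$ and $\psi_a'$ are continuous in $a$ for the supremum norm, that $\psi_0$ is nondecreasing, and that there is a continuous path of pairs $(\sigma_a,\tau_a)$ admissible for $\psi_a$. Then there are integers $N,m$, not depending on $n$, with the following property. Start at the M-estimator for $\psi_0$, make $m$ steps (1.2) with each of $\psi_{1/N},\psi_{2/N},\dots,\psi_1$, and continue with $\psi_1$. Whp the iterates converge geometrically to $\hat\theta_n(\sigma_1,\tau_1)$.*

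**Theorem 2.4.** *Assume* A.1 *to* A.3.

(i) *If $E\psi'(u)>0$, there are admissible pairs for all small $\delta$ such that $\sigma^2/\delta\to V$ and $\rho(\sigma,\tau)\to\rho$ as $\delta\to0$.*

(ii) *If $\inf\psi'<0<\sup\psi'$ and $\delta\ge\sup\psi'/(\sup\psi'-\inf\psi')$, then $\mathcal A$ is empty. For the biweight this bound is $5/9$, for every tuning constant.*

(iii) *There is $c>0$ such that iterated winsorization, started at a nonrandom point and run for a nonrandom number $j_n\le c\log n$ of steps, is a stable rule. Theorem 2.2 therefore applies to its output.*

From here on we take $\theta=0$. We work on the event $\|X\|\le3\sqrt n$, which holds whp. The letters $c,C$ denote positive constants not depending on $n$. Distances between laws are in the bounded Lipschitz metric.

Write $f_\tau(x)=x+\tau\psi(x)$ and, under (1.4), $\gamma=\psi\circ f_\tau^{-1}$. Then $g=\gamma(u+\sigma Z)$ and $\gamma'(u+\sigma Z)=\psi'(e)/(1+\tau\psi'(e))$. Gaussian integration by parts gives

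$$E[\xi g]=\tau Eg^2-\sigma^2E\gamma'(u+\sigma Z), \tag{2.4}$$

which is zero under (1.5).

Besides Gaussian concentration, and the state evolution theorem quoted in Lemma 2.4, we use two known results.

(MP) (Marchenko and Pastur (1967), Silverstein and Bai (1995).) Let $D$ be a nonrandom, real, diagonal matrix with bounded entries, whose empirical law converges to the law of a random variable $w$. Then the spectral distribution of $X^\top DX/n$ converges in probability to a law $\nu_w$. For nonreal $\lambda$, the function $s(\lambda)=\delta\int(x+\lambda)^{-1}d\nu_w(x)$ satisfies

$$\frac{\delta}{s(\lambda)}=\lambda+E\frac{w}{1+s(\lambda)w}. \tag{2.5}$$

(G) (Gordon (1988).) Let $\mathbf z\in\mathbb R^n$ and $\mathbf h\in\mathbb R^p$ be independent standard normal vectors, and let $U\subset\mathbb R^n$ be compact. Then
$$P(Xb\in U\text{ for some }|b|=1)\le2P(\operatorname{dist}(\mathbf z,U)\le|\mathbf h|).$$
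This is Gordon's comparison applied to $\min_{|b|=1,\,a\in U}\max_{|y|=1}y^\top(Xb-a)$.

Six lemmas are needed. Part (b) of the first is essentially the criterion of Silverstein and Choi (1995).

**Lemma 2.1.** (a) *On laws supported in a fixed interval $[-A,A]$, $\nu_w$ is continuous in the law of $w$. Let $\nu_D$ correspond to the empirical law of the entries of $D$. The supremum, over diagonal $D$ with $\|D\|\le A$, of the distance between $\nu_D$ and the spectral distribution of $X^\top DX/n$ tends to zero in probability.*

(b) *Let $w$ be a bounded random variable. The support of $\nu_w$ lies in $(0,\infty)$ if and only if (2.1) holds for some $s$, with $w$ in place of $w(e)$ and its essential infimum in place of $\inf w$. In that case $s$ is unique, and*

$$s=\delta\int x^{-1}d\nu_w,\qquad \delta\int\log x\,d\nu_w=E\log(1+sw)+\delta\log(\delta/s)-\delta. \tag{2.6}$$

(c) *Suppose (2.1) holds, and let $D$ be as in* (MP), *with entries at least $\operatorname{ess\,inf}w$. Then $X^\top DX\succeq cnI$ whp. Moreover $Q=X(X^\top DX)^{-1}X^\top$ satisfies*
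$$a^\top\big(Q-s(I+sD)^{-1}\big)b=o_P(n)$$
*for nonrandom vectors $a,b$ whose squared entries are uniformly integrable under the empirical law.*

*Proof.* (a) Apply (MP) along subsequences, using compactness of the set of laws on $[-A,A]$. This gives the continuity, and convergence in probability uniformly over nonrandom $D$.

For Lipschitz $\ell$, the statistic $p^{-1}\operatorname{tr}\ell(X^\top DX/n)$ is $C/n$-Lipschitz in $X$, for the Frobenius norm, on $\{\|X\|\le3\sqrt n\}$. On this set a deviation of fixed size therefore has probability at most $2\exp(-cn^2)$. A union bound over a grid of $C^n$ diagonal matrices proves (a).

(c) The derivative of $E[sw/(1+sw)]$ with respect to $s$ is $(\delta-s^2Ek^2)/s>0$. Choose $s_1$ slightly larger than $s$, so that $1+s_1\operatorname{ess\,inf}w>0$ and $E[s_1w/(1+s_1w)]>\delta$. Let
$$U=\{a:\ a^\top Da\le cn,\ |a|\le3\sqrt n\}.$$
Minimizing over $a_i$ shows that
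$$(a_i-z_i)^2+s_1w_ia_i^2\ge \frac{s_1w_iz_i^2}{1+s_1w_i}.$$
Hence $\operatorname{dist}(\mathbf z,U)^2/n\ge E[s_1w/(1+s_1w)]-s_1c-o_P(1)$. For small $c$ the right side exceeds $\delta$, and (G) gives the first assertion.

The same bound holds with any prescribed row removed. Put $s_0=\delta\int x^{-1}d\nu_w$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give $Q_{ii}-s_0/(1+s_0w_i)\to0$ in probability, uniformly in $i$. Here $s_0=s$ by (b), whose proof below uses only the first assertion of (c).

Since $\|Q\|\le C$ whp, truncation reduces the second assertion to bounded $a,b$. Multiply the rows of $X$ by independent random signs. This preserves the law of $X$, and shows that the off-diagonal part of $a^\top Qb$ has conditional mean zero and variance at most $C\|Q\|_F^2\le Cn$.

(b) Sufficiency follows from the first assertion of (c).

Conversely, let $\nu_w$ be supported in $[c,\infty)$. Take imaginary parts in (2.5), and let $\lambda$ tend to a real point of $(-c,\infty)$. Fatou's lemma gives
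$$E\left(\frac{s(\lambda)w}{1+s(\lambda)w}\right)^2\le\delta-\frac{s(\lambda)^2}{|s'(\lambda)|}<\delta .$$
The values $s(\lambda)$ cover a bounded interval $(0,s_2)$ with $s_2>s(0)$. Integrating the inequality with respect to $s$ over this interval shows that $P(w<-1/s_2)=0$. So (2.5) extends to real $\lambda\ge0$, and (2.1) holds with $s=s(0)$.

If $s$ satisfies (2.1), then $\delta/t-E[w/(1+tw)]$ is strictly decreasing for $t\in(0,s]$, because $(tw/(1+tw))^2$ increases with $t$. This proves uniqueness.

Finally, compare $\delta\int\log(x+\lambda)d\nu_w$ with
$$E\log(1+s(\lambda)w)+\lambda s(\lambda)-\delta+\delta\log(\delta/s(\lambda)).$$
By (2.5) both have derivative $s(\lambda)$, and their difference vanishes as $\lambda\to\infty$. Taking $\lambda=0$ gives (2.6). ∎

In the next three lemmas, $(\sigma,\tau)$ is a fixed pair satisfying (1.4) to (1.6), and $w$ is a bounded Lipschitz function. Since $e$ has full support, $\operatorname{ess\,inf}w(e)=\inf w$.

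**Lemma 2.2.** *Let $(w_i,\xi_i,g_i)_{i\le n}$ be nonrandom, with $\inf w\le w_i\le\sup w$ and $g_i$ bounded. Suppose their empirical law converges, together with its second moments, to the law of $(w(e),\xi,g)$. Put $D=\operatorname{diag}(w_i)$, $\boldsymbol\xi=(\xi_i)$ and $\mathbf g=(g_i)$. Let $\Pi$ be the projection on $\mathbf g^\perp$, let $W$ be an $n\times(p-1)$ standard normal matrix, and put*
$$Y=[\boldsymbol\xi/\sigma,\ \Pi W],\qquad\lambda_n=\lambda_{\min}(Y^\top DY)/n .$$
*If $w$ is definite, then $\lambda_n\ge c$ whp for some $c>0$. Otherwise $P(\lambda_n\ge c)\to0$ for every $c>0$.*

*Proof.* By (2.4), replacing $\boldsymbol\xi$ by $\Pi\boldsymbol\xi$ changes it by $o(\sqrt n)$. So we may assume $\boldsymbol\xi\perp\mathbf g$. Then $Y(\sigma\alpha,b)=a+Wb$, where $a=\alpha\boldsymbol\xi+\beta\mathbf g$ and $\beta$ is determined by
$$\mathbf g^\top(a+Wb)=0 .$$

Suppose (2.1) holds, and define $Q$ from $W$ as in Lemma 2.1(c). For fixed $(\alpha,\beta)$, the minimum of $(a+Wb)^\top D(a+Wb)$ over the $b$ satisfying this constraint is
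$$a^\top(D-DQD)a+\frac{(\mathbf g^\top(I-QD)a)^2}{\mathbf g^\top Q\mathbf g}.$$
Put $l=1-sk$. By Lemma 2.1(c), this quadratic form in $(\alpha,\beta)$, divided by $n$, converges in probability to

$$E[k(\alpha\xi+\beta g)^2]+\frac{(E[lg(\alpha\xi+\beta g)])^2}{sE[lg^2]}=\alpha^2\Delta_w+\beta^2\,\frac{Eg^2}{s}. \tag{2.7}$$

The equality uses $k+l/s=1/s$ and $E[\xi g]=0$.

If $\Delta_w>0$, then whp $(a+Wb)^\top D(a+Wb)\ge cn(\alpha^2+\beta^2)$ for all $(\alpha,b)$. By Lemma 2.1(c) it is also at least $cn|b|^2-Cn(\alpha^2+\beta^2)$. A convex combination of the two bounds proves the first assertion.

Suppose now that $P(\lambda_n\ge c)$ stays away from zero along a subsequence. The matrix $W^\top\Pi D\Pi W$ is a principal submatrix of $Y^\top DY$, and it differs from $W^\top DW$ by a matrix of rank at most two. Thus $\nu_{w(e)}$ is supported in $[c,\infty)$, and (2.1) holds by Lemma 2.1(b). Taking $\alpha=1$, $\beta=0$ in (2.7) gives $\Delta_w\ge c\sigma^2$. So $w$ is definite. ∎

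Call $t$ an *$\varepsilon$-root* if $|\nabla L(t)|\le\varepsilon n$, $\big||t|-\sigma\big|\le\varepsilon$, and the empirical law of the $e_i(t)$ is within $\varepsilon$ of the law of $e$. A point within $\varepsilon$ of an $\varepsilon$-root is a $C\varepsilon$-root. The next lemma transfers Lemma 2.2 to all $\varepsilon$-roots at once.

**Lemma 2.3.** (a) *If $w$ is definite, there are $c,\varepsilon>0$ such that whp $A_w(t)\succeq cnI$ at every $\varepsilon$-root.*

(b) *If $w$ is not definite, then for every $c>0$ there is $\varepsilon>0$ such that whp no $\varepsilon$-root has $A_w(t)\succeq cnI$.*

*Proof.* Call an $\varepsilon$-root *bad* if it violates the assertion. In case (a), $c$ is chosen in Step 3. Take $\varepsilon=h^2$ with $h$ small. In this proof, $o(1)$ denotes a quantity whose upper limit in absolute value, as $n\to\infty$, tends to zero with $h$.

Let $\varphi$ be the $N(0,h^2nI_p)$ density, and let $\mathcal B$ be the set of points within $\sqrt h$ of a bad $\varepsilon$-root. Put
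$$\mathcal I=\int_{\mathcal B}\varphi(\nabla L(t))\,dt,\qquad \Lambda=p\log(p/\tau)-p+nE\log(1+\tau\psi'(e)),$$
with $\mathcal I=0$ if $\|X\|>3\sqrt n$.

*Step 1: whp, if a bad $\varepsilon$-root $t_0$ exists, then $\mathcal I\ge\exp(-\Lambda-o(n))$.*

Form $M$ from $H(t_0)$ by replacing each eigenvalue of modulus less than $h^{1/4}n$ by $h^{1/4}n$. Then $\|H(t_0)M^{-1}\|\le1$.

By Lemma 2.1(b), $\nu_{\psi'(e)}$ is supported in some $[c_0,\infty)$. Take $h^{1/4}<c_0$. Apply Lemma 2.1(a) to the function $\log\max(|x|,c_0)$, and use (2.6). This gives $\log|\det M|\le\Lambda+o(n)$, whp simultaneously for all $\varepsilon$-roots.

Substitute $t=t_0+M^{-1}y$. If $y$ has density $\varphi$, each $x_i^\top M^{-1}y$ is normal with variance at most $9h^{3/2}$. So on a set of $\varphi$-measure at least $1/2$,
$$|y|\le2hn,\qquad\sum_i(x_i^\top M^{-1}y)^4\le Cnh^3 .$$
On this set $|t-t_0|\le2h^{3/4}\le\sqrt h$. Since $\psi'$ is Lipschitz, Taylor's formula gives $|\nabla L(t)|\le|y|+Cnh^{3/2}$. Hence $\varphi(\nabla L(t))\ge\varphi(y)\exp(-Cn\sqrt h)$. Integrating over $y$ proves the claim.

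*Step 2: a bound for $E\mathcal I$.*

Fix $t$, and rotate coordinates so that $X=[\boldsymbol\xi/|t|,W]$. Here $\boldsymbol\xi=Xt$ is $N(0,|t|^2I_n)$ and independent of $W$. Put $e_i=u_i-\xi_i$ and $g_i=\psi(e_i)$. Then
$$-\nabla L(t)=(\boldsymbol\xi^\top\mathbf g/|t|,\ W^\top\mathbf g).$$

If $t\in\mathcal B$, it is a $C\sqrt h$-root. Hence $|t|=\sigma+o(1)$ and, by (1.5),

$$\begin{gathered}|\boldsymbol\xi|\le C\sqrt n,\qquad \boldsymbol\xi^\top\mathbf g=o(n),\qquad\tau^2|\mathbf g|^2=p\sigma^2+o(n),\\ \sum_i\log(1+\tau\psi'(e_i))=nE\log(1+\tau\psi'(e))+o(n).\end{gathered} \tag{2.8}$$

Also $|W^\top\mathbf g|=o(n)$. So $\|X-Y\|=o(\sqrt n)$, with $Y$ as in Lemma 2.2.

The residuals at $t$ and at the nearby bad point differ by more than $h^{1/4}$ only on a set $J$ of at most $9\sqrt h\,n$ indices. Let $D_J$ have entries $w(e_i)$ off $J$. On $J$, give it the entries $\inf w$ in case (a) and $\sup w$ in case (b).

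It follows that $t\in\mathcal B$ implies the following event $\mathcal E$: (2.8) holds, $\|\Pi W\|\le3\sqrt n$, and for some $J$ with $|J|\le9\sqrt h\,n$,
$$\lambda_{\min}(Y^\top D_JY)\le2cn\ \text{ in case (a)},\qquad \lambda_{\min}(Y^\top D_JY)\ge cn/2\ \text{ in case (b)}.$$

The event $\mathcal E$ involves $W$ only through $\Pi W$. Given $\mathbf g$, this matrix is independent of $W^\top\mathbf g$. The conditional expectation of $\varphi(\nabla L(t))$, given the errors, $\boldsymbol\xi$ and $\Pi W$, is therefore at most
$$(2\pi h^2n)^{-1/2}(2\pi|\mathbf g|^2)^{-(p-1)/2}.$$
The ball $|t|\le\sigma+o(1)$ has volume $(2\pi\sigma^2/p)^{p/2}\exp(p/2+o(n))$. By (2.8), the product of these two quantities is

$$(\tau/p)^p\exp(p/2+o(n)). \tag{2.9}$$

Now change variables from $\xi_i$ to $\zeta_i=f_\tau(e_i)-u_i=\tau g_i-\xi_i$. By (1.4) this is a bijection, with Jacobian $\prod_i(1+\tau\psi'(e_i))$ in absolute value. Under (2.8),
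$$|\boldsymbol\zeta|^2=|\boldsymbol\xi|^2+p\sigma^2+o(n).$$
Let $P^*$ be the law under which the $\zeta_i$ are i.i.d. $N(0,\sigma^2)$, independent of the errors and of $W$. Comparing densities gives
$$P(\mathcal E)\le\exp\big(p/2-nE\log(1+\tau\psi'(e))+o(n)\big)P^*(\mathcal E).$$
Together with (2.9), this gives

$$E\mathcal I\le\exp(-\Lambda+o(n))\,P^*(\mathcal E). \tag{2.10}$$

*Step 3: $P^*(\mathcal E)\le\exp(-c_1n)$, with $c_1>0$ not depending on $h$.*

Lemma 2.2 holds along arbitrary sequences of arrays. So there is a neighborhood $\mathcal U$ of the law of $(w(e),\xi,g)$, for convergence with second moments, on which the following holds for large $n$. In case (a), $P(\lambda_n\ge4c)\ge3/4$ for some $c>0$, which we now fix. In case (b), $P(\lambda_n\le c/4)\ge3/4$.

On $\{\|\Pi W\|\le3\sqrt n\}$, $\lambda_n$ is a $Cn^{-1/2}$-Lipschitz function of $W$. For each array with empirical law in $\mathcal U$, the eigenvalue inequality in $\mathcal E$ therefore holds on this set with probability at most $\exp(-c_2n)$.

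Under $P^*$ the pairs $(e_i,\xi_i)$ are i.i.d. copies of $(e,\xi)$, and $\xi$ has Gaussian tails. By the theorems of Sanov and Cramér, outside an event of probability $\exp(-c_3n)$ the arrays for all the sets $J$ have laws in $\mathcal U$, provided $h$ is small. Neither $c_2$ nor $c_3$ depends on $h$. There are $\exp(o(n))$ sets $J$, so the claim follows.

By Step 1, (2.10) and Markov's inequality, a bad $\varepsilon$-root exists with probability at most $\exp(-c_1n+o(n))$ plus a term tending to zero with $n$. It remains to take $h$ small. ∎

**Lemma 2.4.** *Let $\kappa<1$ be the left side of (1.6) divided by $\delta$. Take $v_0$ uniform on the sphere of radius $\sigma$, independently of the sample. With $\mathbf g_{-1}=0$, put*

$$\mathbf z_j=\mathbf u-Xv_j+\tau\mathbf g_{j-1},\qquad \mathbf g_j=\gamma(\mathbf z_j),\qquad v_{j+1}=v_j+(\tau/p)X^\top\mathbf g_j, \tag{2.11}$$

*where $\mathbf u=(u_i)$ and $\gamma$ acts on each entry. Each $v_j$ is stable, and*
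$$|v_{j+1}-v_j|\le2\sigma\kappa^{j/2}+o_P(1).$$
*For each $\varepsilon>0$ and each sufficiently large $j$, $v_j$ is whp an $\varepsilon$-root.*

*Proof.* Let $(G,\tilde G)$ be centered normal and independent of $u$, with variances $\sigma^2$ and covariance $q$. Put
$$\Gamma(q)=(\tau^2/\delta)\,E[\gamma(u+G)\gamma(u+\tilde G)].$$
By (1.5), $\Gamma(\sigma^2)=\sigma^2$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$|\Gamma'(q)|=(\tau^2/\delta)\,\big|E[\gamma'(u+G)\gamma'(u+\tilde G)]\big|\le\kappa. \tag{2.12}$$

Because $\tau E\gamma'(u+\sigma Z)=\delta$, (2.11) is an approximate message passing iteration. We use the state evolution theorem of Bayati and Montanari (2011), in the form of Berthier, Montanari and Nguyen (2020). In that form the errors can be absorbed into the bounded Lipschitz map $\gamma(\mathbf u+\cdot)$, so no moments are needed.

The theorem gives the following. The empirical law of $(u_i,z_{0i}-u_i,\dots,z_{ji}-u_i)$ converges to that of $(u,G_0,\dots,G_j)$, together with the second moments of all coordinates but the first. The $G_l$ are centered, jointly normal and independent of $u$. Moreover $v_l^\top v_m\to EG_lG_m$ in probability, $EG_l^2=\sigma^2$, and $EG_{l+1}G_{m+1}=\Gamma(EG_lG_m)$.

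By (2.12), $E(G_{j+1}-G_j)^2\le4\sigma^2\kappa^j$. This bounds the limits of $|v_{j+1}-v_j|^2$ and $|\mathbf z_{j+1}-\mathbf z_j|^2/n$. The residual vector at $v_j$ is $f_\tau^{-1}(\mathbf z_j)+\tau(\mathbf g_j-\mathbf g_{j-1})$, and $X^\top\mathbf g_j=(p/\tau)(v_{j+1}-v_j)$. So $v_j$ is an $\varepsilon$-root whp when $j$ is large.

Finally, $\gamma$ is bounded and Lipschitz. By induction on $j$, replacing one observation changes $\mathbf g_j$ by $O_P(1)$ and $v_j$ by $O_P(n^{-1/2})$. ∎

**Lemma 2.5.** (a) *Let $\hat\theta$ be a root with $|\hat\theta|\le C$, and suppose $H\succeq cnI$ within distance $\varepsilon_0$ of it. There are $\varepsilon,K$, depending only on these constants and the bounds in* A.2 *and* A.3, *such that $\mathcal C_n(T,\varepsilon,K)$ occurs whenever $|T-\hat\theta|\le\varepsilon$.*

(b) *There is $c>0$, depending only on $K$ and those bounds, such that on $\mathcal C_n(T,\varepsilon,K)$, for $|t-T|\le2\varepsilon$,*

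$$L(t)-L(\hat\theta)\ge cn|t-\hat\theta|^2,\qquad|\nabla L(t)|\ge cn|t-\hat\theta|. \tag{2.13}$$

*In particular, $H(\hat\theta)\succeq2cnI$.*

*Proof.* A.3 gives $\psi'\le r$. For the step $b=\eta(t)-t=-R(t)^{-1}\nabla L(t)$, it also gives

$$L(t)-L(\eta(t))\ge b^\top R(t)b/2. \tag{2.14}$$

(a) In the ball, $cnI\preceq H\preceq R\preceq CnI$. Hence $L(t)-L(\hat\theta)$, $n|t-\hat\theta|^2$ and $n|b|^2$ are within constant factors of each other. So one step multiplies $|t-\hat\theta|$ by at most a constant. By (2.14), it multiplies $L(t)-L(\hat\theta)$ by at most a constant less than one. By induction, iterates starting within a sufficiently small distance $3\varepsilon$ of $\hat\theta$ stay in the ball and converge as required.

(b) Let $b_j$ be the successive steps from $t$. Since $\nabla L$ is $Cn$-Lipschitz and $(n/K)I\preceq R\preceq CnI$ along the iterates, $|b_{j+1}|\le C|b_j|$. A number of steps depending only on $K$ halves the distance to $\hat\theta$. Therefore $|b_0|\ge c|t-\hat\theta|$, which gives the second inequality. The first follows from (2.14), since $L$ decreases along the iterates to $L(\hat\theta)$. ∎

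**Lemma 2.6.** *Let $T_n,\tilde T_n$ be stable rules, possibly equal. Suppose that along a subsequence $\mathcal C_n(T_n,\varepsilon,K)\cap\mathcal C_n(\tilde T_n,\tilde\varepsilon,\tilde K)$ has probability bounded away from zero. Condition on this event, and call the roots $\hat\theta,\tilde\theta$. Put*
$$\sigma_n=|\hat\theta|,\qquad\tau_n=\operatorname{tr}H(\hat\theta)^{-1},\qquad q_n=\hat\theta^\top\tilde\theta,$$
*and define $\tilde\sigma_n,\tilde\tau_n$ likewise. Let $\mu_n$ be the empirical law of $(u_i,e_i(\hat\theta),e_i(\tilde\theta))$.*

*These quantities are tight. Every limit in distribution $(\sigma,\tau,\tilde\sigma,\tilde\tau,q,\mu)$ has almost surely the following properties.*

(i) *Under $\mu$, $(u,f_\tau(e),f_{\tilde\tau}(\tilde e))$ is distributed as $(u,u+G,u+\tilde G)$. Here $u\sim F$, and $(G,\tilde G)$ is an independent centered normal vector with variances $\sigma^2,\tilde\sigma^2$ and covariance $q$.*

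(ii) *$\tau>0$, and (1.4) holds.*

*Proof.* We have $|X\hat\theta|\le C\sqrt n$, and $c\le\tau_n\le C$ by Lemma 2.5(b). The same holds for $\tilde\theta$. This gives tightness and $\tau>0$.

Let $J$ be a uniformly random set of $m$ indices, with $m$ fixed. Let $T^J$ be the value of the rule when the observations in $J$ are replaced by independent copies. By stability, $|T^J-T_n|=o_P(1)$.

Let $L^J$ be $L$ without the terms in $J$. Let $t^J$ be a measurably chosen minimizer of $L^J$ on the ball of center $T^J$ and radius $3\varepsilon/2$, and let $H^J$ be the Hessian of $L^J$ at $t^J$. Form $B$ from $H^J$ by replacing each eigenvalue $\lambda$ by $1/\max(\lambda,cn)$, with $c$ as in (2.13). Before conditioning, $t^J$, $H^J$ and $B$ are independent of the observations in $J$.

On the conditioning event, whp,
$$cn|t^J-\hat\theta|^2\le L(t^J)-L(\hat\theta)\le C\sqrt n\,|t^J-\hat\theta|.$$
The second inequality holds because $L^J(t^J)\le L^J(\hat\theta)$ and $\psi$ is bounded. So $|t^J-\hat\theta|\le Cn^{-1/2}$. In particular $t^J$ is interior to its ball, and $\nabla L^J(t^J)=0$.

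Since $\psi'$ is Lipschitz, $\|H^J-H(\hat\theta)\|_F\le Cn$. By the Hoffman–Wielandt inequality, at most $C$ eigenvalues of $H^J$ are below $cn$, and
$$\|H^JB-I\|_F\le C,\qquad\operatorname{tr}B=\tau_n+O(n^{-1/2}).$$
For $i,j\in J$, independence and normality of $x_i,x_j$ now give

$$\begin{gathered}x_i^\top Bx_j=\tau_n1_{\{i=j\}}+o_P(1),\qquad\max_{l\notin J}|x_l^\top Bx_i|=o_P(1),\\ |(H^JB-I)x_i|=O_P(1).\end{gathered} \tag{2.15}$$

Put $z_i=u_i-x_i^\top t^J$. For arbitrary real numbers $a_i$, $i\in J$, consider
$$t=t^J+B\sum_{i\in J}\psi(a_i)x_i.$$
Taylor's formula and (2.15) give, uniformly in the $a_i$,
$$\nabla L^J(t)=\sum_{i\in J}\psi(a_i)x_i+o_P(\sqrt n),\qquad e_i(t)-a_i=z_i-f_{\tau_n}(a_i)+o_P(1).$$
Thus $|\nabla L(t)|\le C\sqrt n\sum_{j\in J}|f_{\tau_n}(a_j)-z_j|+o_P(\sqrt n)$. The second inequality of (2.13) bounds $|t-\hat\theta|$, and we obtain

$$|e_i(\hat\theta)-a_i|\le C\sum_{j\in J}|f_{\tau_n}(a_j)-z_j|+o_P(1),\qquad i\in J, \tag{2.16}$$

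again uniformly in the $a_i$. The function $f_{\tau_n}$ is onto, so we can make the sum vanish. Hence
$$f_{\tau_n}(e_i(\hat\theta))=u_i-x_i^\top t^J+o_P(1),\qquad i\in J.$$
The same holds for $\tilde\theta$, with a point $\tilde t^J$.

Before conditioning, and given $t^J,\tilde t^J$, the triples $(u_i,x_i^\top t^J,x_i^\top\tilde t^J)$, $i\in J$, are i.i.d., with the last two coordinates normal and independent of the first. So the average over $J$ of a bounded Lipschitz function of $(u_i,f_{\tau_n}(e_i(\hat\theta)),f_{\tilde\tau_n}(e_i(\tilde\theta)))$ is within $O_P(m^{-1/2})+o_P(1)$ of its expectation under the law in (i), with parameters $\sigma_n,\tilde\sigma_n,q_n$. Since $J$ is random, it is also within $O_P(m^{-1/2})$ of the average over all $i$. Letting $n\to\infty$ and then $m\to\infty$ proves (i).

For (ii), take $m=1$ in (2.16) and pass to the limit. This gives
$$|x-a|\le C|f_\tau(x)-f_\tau(a)|$$
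for every real $a$ and every $x$ in the support of $e$ under $\mu$.

If $\sigma=0$, then $e=u$, and (i) gives $\psi(u)=0$ almost surely, contrary to A.2. So $\sigma>0$. By (i), the proper map $f_\tau$ then takes the support of $e$ onto $\mathbb R$. The last inequality shows that this support is $\mathbb R$ and that $|f_\tau'|\ge1/C$. Since $f_\tau(x)-x$ is bounded, $f_\tau'\ge1/C$. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.3(a) with $w=\psi'$, together with Lemma 2.4. There are $c,\varepsilon_0>0$ such that, for each large $j$, whp $H\succeq cnI$ within distance $2\varepsilon_0$ of $v_j$. Also $|\nabla L(v_j)|/n$ is as small as we wish when $j$ is large. So this ball contains exactly one root, at distance at most $|\nabla L(v_j)|/(cn)$ from $v_j$.

Fix a large $m$. Define $\hat\theta_n$ as the root in the ball about $v_m$ if there is exactly one, and as $v_m$ otherwise. The increments in Lemma 2.4 are summable, so each later $v_j$ yields the same root whp. Therefore, for every $j$,

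$$|\hat\theta_n-v_j|\le\frac{2\sigma\kappa^{j/2}}{1-\sqrt\kappa}+o_P(1). \tag{2.17}$$

Part (i) follows from Lemma 2.5(a), with $T_n=v_j$ for a large fixed $j$.

By (2.17), $\hat\theta_n$ is whp an $\varepsilon$-root for every $\varepsilon>0$. So $|\hat\theta_n|\to\sigma$, and $\operatorname{tr}H(\hat\theta_n)^{-1}\to\tau$ by Lemma 2.1(a) and (2.6). The law of $\hat\theta_n$ is rotation invariant, so its direction is uniform on the sphere. Hence $\sqrt p\,a_n^\top\hat\theta_n\to N(0,\sigma^2)$ in distribution, which proves (ii).

The derivative of $\eta$ at $\hat\theta_n$ is $I-R^{-1}H$, where $cnI\preceq H\preceq R\preceq CnI$. Its spectral radius is $1-\hat\lambda$, where $\hat\lambda=\sup\{\lambda:H\succeq\lambda R\}$ lies in $[c/C,1]$.

If $\psi'-\lambda r$ is definite, Lemma 2.3(a) gives $\hat\lambda\ge\lambda$ whp. Suppose it is not definite, and let $\lambda_1>\lambda$. The inequality $\hat\lambda\ge\lambda_1$ would give $H-\lambda R\succeq(\lambda_1-\lambda)cnI$, which Lemma 2.3(b) excludes whp. So $\hat\lambda$ converges in probability to the supremum in (2.3). This proves (iii). ∎

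*Proof of Theorem 2.2.* Under (1.4), the solutions of (1.5) are the zeros of the continuously differentiable map
$$(\sigma,\tau)\mapsto\Big(E[Zg]-\frac{\delta\sigma}\tau,\ \ \frac{\delta\sigma^2}{2\tau^2}-\frac{Eg^2}2\Big).$$
Let $k=\psi'(e)/(1+\tau\psi'(e))$ and $b=E[(1-\tau k)g^2]/\tau>0$. We have $\partial g/\partial\sigma=kZ$ and $\partial g/\partial\tau=-kg$. At a zero, the Jacobian matrix has diagonal entries $E[kZ^2]-\delta/\tau$ and $-b$. Both off-diagonal entries equal $(E[k\xi g]+\tau b)/\sigma$. Expanding with $\xi=\tau g-\sigma Z$ shows that the determinant is $-b\Delta_{\psi'}/\sigma^2$. So admissible pairs are isolated, and $\mathcal A$ is countable.

Suppose that the probability in the theorem stays away from zero along a subsequence. Apply Lemma 2.6 with $\tilde T_n=T_n$, and pass to a limit. We first show that $(\sigma,\tau)\in\mathcal A$ almost surely.

By that lemma, (1.4) holds and $e$ has the law defined in Section 1. Since $H(\hat\theta)\succeq2cnI$, Lemma 2.1(a) shows that $\nu_{\psi'(e)}$ is supported in $[2c,\infty)$ and that $\tau=\delta\int x^{-1}d\nu_{\psi'(e)}$. Lemma 2.1(b) then gives (1.6) and the second equation of (1.5).

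Multiplying (1.1) by $\hat\theta^\top/n$ gives $E[\xi g]=0$ in the limit. The passage to the limit is valid because $\psi$ is bounded and $|X\hat\theta|^2\le Cn$. By (2.4), this is the first equation of (1.5).

Now fix a pair that satisfies (1.4) to (1.6) but is not admissible. Since $s$ in (2.1) is unique, $\psi'$ is not definite at this pair. By Lemma 2.3(b) and $H(\hat\theta)\succeq2cnI$, there is $\varepsilon_1>0$ such that the conditional probability that $\hat\theta$ is an $\varepsilon_1$-root for the pair tends to zero. So the limit law of $(\sigma,\tau)$ gives no mass to some neighborhood of the pair. Countably many such neighborhoods cover all these pairs. Hence $(\sigma,\tau)\in\mathcal A$ almost surely.

It remains to identify the root. Fix $(\tilde\sigma,\tilde\tau)\in\mathcal A$ and a closed neighborhood $U$ containing no other admissible pair. Apply Lemma 2.6 with $\tilde T_n$ from Theorem 2.1, so that $\tilde\theta=\hat\theta_n(\tilde\sigma,\tilde\tau)$ whp.

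Multiplying (1.1), evaluated at $\hat\theta$, by $\tilde\theta^\top/n$ gives $E[\psi(e)(u-\tilde e)]=0$ in any limit. When $(\sigma,\tau)\in U$, the two pairs coincide and $u-\tilde e=\tau\gamma(u+\tilde G)-\tilde G$. Integration by parts then gives
$$\tau E[\gamma(u+G)\gamma(u+\tilde G)]=E[\gamma(u+G)\tilde G]=q\delta/\tau,$$
that is, $\Gamma(q)=q$. By (2.12), the only fixed point of $\Gamma$ in $[-\sigma^2,\sigma^2]$ is $\sigma^2$.

Thus $|\hat\theta-\tilde\theta|\to0$ in probability on the event $(\sigma_n,\tau_n)\in U$. By (2.13), $\hat\theta$ is the only root within $2\varepsilon$ of $T_n$. So the probability that $(\sigma_n,\tau_n)\in U$ and $\hat\theta\ne\tilde\theta$ tends to zero. The interiors of finitely many sets $U$ carry all but an arbitrarily small part of the limit law. This contradicts the choice of the subsequence. ∎

*Proof of Theorem 2.3.* Let $\hat\theta^a$ be the root given by Theorem 2.1 for $\psi_a$ and $(\sigma_a,\tau_a)$, with the same direction of $v_0$ for all $a$.

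By compactness, $\sup_a\kappa_a<1$ and (1.4) holds uniformly. Hence $\gamma_a$ is continuous in $a$ for the supremum norm. For fixed $j$, the iterate $v_j$ of (2.11) is then continuous in $a$, uniformly in $n$. By (2.17), for each $\varepsilon>0$ there is $d>0$ such that $|a-a'|\le d$ implies $|\hat\theta^a-\hat\theta^{a'}|\le\varepsilon/2$ whp.

For each $a$, the Hessian for $\psi_a$ is whp at least $c_anI$ within some distance $\varepsilon_a$ of $\hat\theta^a$. By the continuity just proved and that of $\psi_a'$, the constants $c_a/2$ and $\varepsilon_a/2$ serve for every $a'$ near $a$. Compactness and Lemma 2.5(a) give $\varepsilon,K$ that serve for all $a$.

Choose $N\ge1/d$, and $m$ with $K(1-1/K)^m\le1/2$. Since the loss for $\psi_0$ is convex, its only root is whp $\hat\theta^0$. Each stage then starts within $\varepsilon$ of its own root and ends within $\varepsilon/2$ of it. The last stage converges geometrically to $\hat\theta^1$. ∎

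*Proof of Theorem 2.4.* (i) Write $\tau=\delta a$ and $\sigma^2=\delta b$, with $(a,b)$ in a small closed disc about $(1/E\psi'(u),V)$. Let $k=\psi'(e)/(1+\tau\psi'(e))$. Equations (1.5) say that $(a,b)$ is a fixed point of the continuous map
$$(a,b)\mapsto\big(1/Ek,\ Eg^2/(Ek)^2\big).$$
As $\delta\to0$, this map converges uniformly to the center of the disc. By Brouwer's theorem there are fixed points for small $\delta$, and they converge to the center. In particular $\sigma^2/\delta\to V$.

Along these solutions $e\to u$ and $\xi/\sigma=-Z+O(\sqrt\delta)$. If $Ew(u)>0$, the equation in (2.1) has a solution $s\sim\delta/Ew(u)$. Both inequalities in (2.1) then hold for small $\delta$, and the first term of $\Delta_w/\sigma^2$ tends to $Ew(u)$. So $w$ is definite for small $\delta$. Taking $w=\psi'$ proves admissibility.

On the other hand, (2.1) implies $Ew(e)>0$, because $w/(1+sw)\le w$. Applying both facts to $w=\psi'-\lambda r$ gives $\rho(\sigma,\tau)\to\rho$.

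(ii) By (1.5), $\delta\le\tau\sup\psi'/(1+\tau\sup\psi')$. By (1.4), $\tau<1/|\inf\psi'|$. Together these give $\delta<\sup\psi'/(\sup\psi'-\inf\psi')$. For the biweight, $\sup\psi'=1$ and $\inf\psi'=-4/5$.

(iii) Let $I$ be the replaced index, $x_*$ the new row and $X_*$ the new design. Restrict to the event that the singular values of $X$ and $X_*$ lie between $c\sqrt n$ and $3\sqrt n$, which holds whp. Let $b_j,b_j^*$ be the steps of the two iterations and $\mathbf e_j,\mathbf e_j^*$ their residual vectors. Then
$$rX_*^\top X_*(b_j-b_j^*)=X^\top\psi(\mathbf e_j)-X_*^\top\psi(\mathbf e_j^*)-r(x_Ix_I^\top-x_*x_*^\top)b_j .$$
Since $\psi$ is bounded, $|b_j|\le C$. Both $I$ and $x_*$ are independent of the original sample, so $x_I^\top b_j$ and $x_*^\top b_j$ have bounded second moments. The distance $d_j$ between the two iterates therefore satisfies $Ed_{j+1}\le C\,Ed_j+Cn^{-1/2}$, with $d_0=0$. Hence $Ed_{j_n}\to0$ if $j_n\le c\log n$ and $c$ is small. ∎
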